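# Minimum Sliced Cramér Estimation When the Curvature Is Infinite

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what stochastic singularity does to the minimum sliced Cramér distance estimator. In singular models its population criterion can have infinite curvature, and existing limit theory does not apply. For smooth, identified and correctly specified generative models with finite moments and β-mixing data, we find a threshold at dimension one.

Suppose that two independent draws fall within distance $r$ with moment-weighted probability $O(r)$, and that nearby draws respond similarly to the parameter. Then the estimator is asymptotically normal after a matrix normalization. If the score variance is nonsingular, a single sandwich formula gives valid inference whether or not the curvature is finite. In smooth one-factor models, the parameters that locate the supporting curve converge at rate $\sqrt T\log T$, and can be faster only if the score variance is singular.

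For Lipschitz deformations of a regular fractal law of dimension $\alpha<1$ with nonzero score variance, the rate is $T^{1/(2\alpha)}$ and no affine normalization gives a nondegenerate normal limit. The bound $O(r)$ cannot be relaxed by any diverging factor.

**Keywords:** Correlation Dimension; Energy Distance; Generative Model; Sliced Cramér Distance; Stochastic Singularity; Superconsistency.

**JEL Codes:** C12; C13; C32

## 1 Introduction

A structural model with fewer shocks than observables puts its mass on a lower-dimensional set and has no Lebesgue likelihood. Fan and Park [2021] propose to estimate such models by matching one-dimensional projections. They prove that minimum sliced distance estimators are $\sqrt T$-asymptotically normal when the projected distribution or quantile functions are norm-differentiable in the parameter.

One of their computations shows that this assumption has content. For the translated line segment of Arjovsky et al. [2017], their formula for the squared sliced Cramér distance behaves like $(2/\pi)\theta^2\log(1/|\theta|)$ near the true value $\theta=0$. This is the only failure of smoothness recorded for a sliced distance in their Table 1, and in that example they verify their assumptions only for the sliced Wasserstein estimator. What does the minimum sliced Cramér distance (MSCD) estimator do when the curvature is infinite? Is it asymptotically normal however singular the model is?

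The aim of this paper is to answer both questions. Averaging over directions turns the curvature into an integral of $1/|Y-Y'|$, where $Y$ and $Y'$ are independent draws from the model. On a curve this integral diverges logarithmically. The score, however, stays bounded, so infinite curvature makes the estimator more precise.

Our first result, Theorem 3.1, replaces norm-differentiability by a condition on close pairs of draws, whose main part is $\Pr(|Y-Y'|\le r)=O(r)$. It requires no density, manifold structure or finite Hessian. The usual sandwich formula remains valid if the derivative in it is smoothed at bandwidth $T^{-1/2}$, so the user need not know which parameters converge at which rate.

Our second result, Theorem 4.1, gives the joint limit law in one-factor models, with rates $\sqrt T\log T$ and $\sqrt T$. In a simple example the sliced Wasserstein estimator has asymptotic efficiency zero relative to the MSCD estimator. Our third result, Theorems 5.1 and 5.2, shows that normality fails below dimension one and that the order $O(r)$ is sharp.

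These results relate to three literatures. First, the minimum distance theory of Pollard [1980], Bernton et al. [2019], Nadjahi et al. [2019] and Fan and Park [2021, 2024] differentiates the model in the norm that defines the criterion. Second, the squared unweighted sliced Cramér distance is a multiple of the energy distance (Baringhaus and Franz [2004]), and so is a kernel discrepancy. The central limit theorems for kernel discrepancy estimators in Briol et al. [2019] and Oates [2022] require a finite Hessian. To our knowledge, neither literature has a limit theory for the case studied here.

Third, in location models the unweighted MSCD estimator is of the type studied by Hodges and Lehmann [1963] and Chaudhuri [1992]. It is known that concentration of mass at a point can accelerate a median-type estimator and change its limit law; see Smirnov [1952], Knight [1998] and, for power Fréchet means, Schötz [2025]. Section 5 carries that idea over to generative models, and the proof of Theorem 5.2 uses Smirnov's inversion argument. Radchenko [2008] develops a general theory of mixed rates.

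Technically, we use the empirical process theorem of Arcones and Yu [1994], as Fan and Park do. The link between projections and the kernel $1/|x|$ goes back to Kaufman [1968], and Lemma B.2 is in the spirit of the commutator estimate of DiPerna and Lions [1989]. The main new step is Lemma B.4, which linearizes the population score at exactly those points that the estimator can reach.

Section 2 sets out the framework, and Section 3 contains the general theory. Section 4 treats one-factor models, and Section 5 treats models below the threshold. Section 6 concludes. Proofs are in the appendices.

## 2 The General Framework and Three Examples

The model is $Y_\psi=L(H,\psi)\in\mathbb R^d$, where $H$ has a known law and $\psi\in\Psi\subset\mathbb R^p$. Let $V_\psi=\partial L(H,\psi)/\partial\psi^\top$. A prime always denotes evaluation at an independent copy $H'$, and $X_\psi=Y_\psi-Y_\psi'$. We drop the subscript at the true value $\psi_0$. The symbol $\mathbb E$ integrates over $(H,H')$ with the data held fixed, and $|\cdot|$ is the Euclidean or operator norm.

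Let $\varsigma$ be the uniform law on the unit sphere $\mathbb S\subset\mathbb R^d$. Put $G_\psi(s;u)=\Pr(u^\top Y_\psi\le s)$, and let $G_T(s;u)=T^{-1}\sum_{t=1}^TI(u^\top Z_t\le s)$ be its sample counterpart. With $\|F\|_w^2=\iint F(s;u)^2w(s)\,ds\,d\varsigma(u)$, define
$$\mathcal M_T(\psi)=\|G_T-G_\psi\|_w^2,\qquad \mathcal M(\psi)=\|G-G_\psi\|_w^2 .$$
The MSCD estimator $\hat\psi_T$ is any measurable minimizer of $\mathcal M_T$ on $\Psi$, which we assume to exist. We use an exact minimizer because the customary $o_p(T^{-1})$ tolerance need not be negligible at the rates found below.

**Assumption 2.1.** *$\{Z_t\}$ is strictly stationary, $Z_t$ has the law of $Y$, and the β-mixing coefficients satisfy $k^\nu\beta_k\to0$ for some $\nu>1$.*

**Assumption 2.2.** *The weight $w$ is bounded, Lipschitz and strictly positive.*

**Assumption 2.3.** *$\mathbb E|Y_\psi|<\infty$ for all $\psi\in\Psi$. On a closed ball $N\subset\Psi$ centered at $\psi_0$, the map $L(H,\cdot)$ is twice continuously differentiable. It and its first two derivatives are bounded on $N$ by a variable $M=M(H)\ge1$ with finite moments of all orders.*

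**Assumption 2.4.** *(i) $\inf_{|\psi-\psi_0|>\epsilon}\mathcal M(\psi)>0$ for all $\epsilon>0$. (ii) For every $\xi\ne0$, the function $\omega\mapsto\mathbb E[\omega^\top V\xi\,e^{i\omega^\top Y}]$ is not identically zero.*

Assumption 2.2 allows both $w\equiv1$ and integrable weights. Assumption 2.4 (ii) says that every direction changes the characteristic function to first order.

**Example 2.1 (Affine State Space Model).** Let $Y_\psi=a+bH$ with $H\sim N(0,1)$, $d\ge2$, $\psi=(a,b)$ and $b_0\ne0$. Up to the scale of $b$, this is the stationary law in Example 6.1 of Fan and Park [2021].

**Example 2.2 (Quadratic Term Structure Model).** In the one-factor version of Ahn et al. [2002], yields are quadratic in a Gaussian state. With two yields, the reduced form is $Y_\psi=m_0+m_1H+m_2H^2\in\mathbb R^2$. Here $H\sim N(0,1)$, $\psi=(m_0,m_1,m_2)$, and the true $m_1,m_2$ are linearly independent.

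**Example 2.3 (Location Models).** Let $Y_\psi=\psi+\gamma(H)$, where $\gamma(H)$ is bounded and $\Psi=\mathbb R^d$.

In the examples we set $w\equiv1$. In the first two, $\Psi$ is a sufficiently small closed ball around $\psi_0$. Appendix C.2 verifies Assumption 2.4 for all three.

## 3 Asymptotic Theory

### 3.1 Assumptions and Asymptotic Properties

Define
$$\lambda_\psi(u)=w(u^\top Y_\psi)V_\psi^\top u,\qquad g_\psi(z)=\mathbb E\int\lambda_\psi(u)\,I(u^\top z\le u^\top Y_\psi)\,d\varsigma(u).$$
The function $g=g_{\psi_0}$ is bounded and plays the role of the score. Let $\Omega_0$ be the long-run variance of $g(Z_t)$, and put
$$\Delta_T=-\frac1{\sqrt T}\sum_{t=1}^T\{g(Z_t)-\mathbb Eg(Y)\}.$$

Fix a symmetric, continuously differentiable density $\kappa$ supported in $[-1/2,1/2]$, and write $\kappa_r(t)=\kappa(t/r)/r$. The smoothed function $G_\psi(\cdot;u)*\kappa_r$ always has a derivative in $\psi\in N$, namely
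$$D_r(s;u,\psi)=-\mathbb E[V_\psi^\top u\,\kappa_r(s-u^\top Y_\psi)].$$
Set
$$B(r,\psi)=\iint D_rD_r^\top\,w\,ds\,d\varsigma,\qquad B_T=B(T^{-1/2},\psi_0),\qquad \hat B_T=B(T^{-1/2},\hat\psi_T).$$

The next assumption takes the place of norm-differentiability.

**Assumption 3.1.** *(i) For every $q\ge0$ there is $C_q<\infty$ such that*
$$\mathbb E[(MM')^qI(|X_\psi|\le r)]\le C_q\,r\qquad\text{for all }r>0,\ \psi\in N.$$
*(ii) For every $\epsilon>0$, $\Pr(|X|\le r,\ |V-V'|>\epsilon)=o(r)$ as $r\to0$.*

For bounded $M$, part (i) reads $\Pr(|X_\psi|\le r)\le Cr$. This is slightly stronger than requiring the correlation dimension of Grassberger and Procaccia [1983] to be at least one. Part (ii) says that nearby draws move together when the parameter changes. It is automatic if $\Pr(|X|\le r)=o(r)$.

**Theorem 3.1 (Asymptotic normality of $\hat\psi_T$).** *Suppose Assumptions 2.1 to 2.4 and 3.1 hold. Then:*

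*(i) for some $c,C>0$ and all large $T$, the eigenvalues of $B_T$ lie in $[c,\,C\log T]$;*

*(ii) $\sqrt T\,B_T(\hat\psi_T-\psi_0)=\Delta_T+o_p(1)\xrightarrow{d}N(0,\Omega_0)$;*

*(iii) $\hat B_T-B_T\xrightarrow{p}0$.*

**Remark 3.1.** Suppose that $\sup_{\psi\in N}\mathbb E[(MM')^q/|X_\psi|]<\infty$ for all $q$, as is typical with two or more factors. Then Assumption 3.1 holds, and $B_T$ is bounded by (B.1) and (B.2). The normalization is then the usual $\sqrt T$. The theorem is mainly of interest when $B_T$ diverges.

### 3.2 Inference

**Corollary 3.1.** *In addition to the assumptions of Theorem 3.1, suppose $\Omega_0$ is positive definite and $\hat\Omega\xrightarrow{p}\Omega_0$. Then for every $e\ne0$,*
$$\frac{\sqrt T\,e^\top(\hat\psi_T-\psi_0)}{(e^\top\hat B_T^{-1}\hat\Omega\hat B_T^{-1}e)^{1/2}}\xrightarrow{d}N(0,1),$$
*and $T(\hat\psi_T-\psi_0)^\top\hat B_T\hat\Omega^{-1}\hat B_T(\hat\psi_T-\psi_0)\xrightarrow{d}\chi^2_p$. For a random sample, one may take $\hat\Omega$ to be $\operatorname{Var}(g_\psi(Y_\psi))$ evaluated at $\hat\psi_T$.*

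## 4 One-Factor Models

### 4.1 Verification of Assumption 3.1 and the Limit Law

**Condition 4.1.** *$d\ge2$, and $H$ takes values in $\mathbb R$ or in the circle $\mathbb R/2\pi\mathbb Z$, with a density $f$ of bounded variation. Moreover:*

*(a) $L$ is twice continuously differentiable in $(h,\psi)$. For $|t|\le1$ and $\psi\in N$, $L$ and its first two derivatives at $(h+t,\psi)$ are bounded by $M(h)$.*

*(b) $fM^q$ is bounded for every $q$.*

*(c) For some $c>0$, $|L(h,\psi)-L(\tilde h,\psi)|\ge c\min(|h-\tilde h|,1)$ for all $h,\tilde h$ and $\psi\in N$.*

The data lie on the curve $\gamma(h)=L(h,\psi_0)$, whose tangent is $\dot\gamma(h)$. Call $\xi\in\mathbb R^p$ *tangential* if $V(H)\xi$ is parallel to $\dot\gamma(H)$ almost surely. To first order, a tangential direction moves mass along the curve and leaves the curve in place. Rotate the parameter so that $\psi=(\psi_1,\psi_2)$ and the tangential directions are those with $\xi_1=0$. Either block may be empty.

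Let $\varsigma_x$ be the uniform law on the unit vectors orthogonal to $x$. Let $c_d$ be the density at zero of the first coordinate under $\varsigma$, so that $c_2=1/\pi$. Define
$$A=2c_d\int\frac{f(h)^2}{|\dot\gamma(h)|}\int w(u^\top\gamma(h))\,V(h)^\top uu^\top V(h)\,d\varsigma_{\dot\gamma(h)}(u)\,dh .$$

**Lemma 4.1.** *Under Assumptions 2.2 to 2.4 and Condition 4.1, Assumption 3.1 holds, and for some symmetric matrix $Q$,*
$$B(r,\psi_0)=A\log(1/r)+Q+o(1)\qquad\text{as }r\to0.$$
*Moreover $A=\operatorname{diag}(A_{11},0)$, and $A_{11}$ and $Q_{22}$ are positive definite.*

For $w\equiv1$, a norm derivative $D$ would give $D_r=D*\kappa_r$ and hence a bounded $B(r,\psi_0)$. Norm-differentiability therefore fails in every such model that has a non-tangential direction.

**Theorem 4.1.** *Under Assumptions 2.1 to 2.4 and Condition 4.1,*
$$\begin{pmatrix}\sqrt T\log T\,(\hat\psi_{T,1}-\psi_{0,1})\\ \sqrt T\,(\hat\psi_{T,2}-\psi_{0,2})\end{pmatrix}=\Gamma^{-1}\Delta_T+o_p(1)\xrightarrow{d}N(0,\Gamma^{-1}\Omega_0\Gamma^{-\top}),\qquad \Gamma=\begin{pmatrix}A_{11}/2&Q_{12}\\0&Q_{22}\end{pmatrix}.$$

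**Remark 4.1.** The bandwidth exponent in $\hat B_T$ matters. If $\Omega_0$ is nonsingular, Lemma 4.1 shows that a bandwidth $T^{-a}$ with $0<a<1/2$ overstates the standard errors of $\hat\psi_{T,1}$ by the limiting factor $1/(2a)$.

### 4.2 Examples

**Example 2.2 (Cont'd).** The following result shows that both rates in Theorem 4.1 are exact in this model.

**Proposition 4.1.** *In Example 2.2, Condition 4.1 holds and the tangential space has dimension two. It corresponds to changes in the mean and scale of the factor. For a random sample, $\Omega_0$ is positive definite.*

**Example 2.3 (Cont'd).** Let $\gamma(H)$ be uniform on the unit circle in $\mathbb R^2$. Then $A=I_2/(2\pi^2)$. Since $\int u\,I(u^\top x\ge0)\,d\varsigma=x/(\pi|x|)$ and the mean chord length is $4/\pi$, we have $g(z)=-2(z-\psi_0)/\pi^2$ on the support. Theorem 4.1 gives
$$\hat\psi_T-\psi_0=\frac{8}{\log T}(\bar Z_T-\psi_0)+o_p\Big(\frac1{\sqrt T\log T}\Big),$$
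where $\bar Z_T$ is the sample mean. The parameter shifts each projected quantile function by $u^\top\psi$, so the unweighted sliced Wasserstein estimator is $\bar Z_T$ itself. For a random sample, its asymptotic efficiency relative to $\hat\psi_T$ is zero.

**Example 2.1 (Cont'd).** On a straight line, the score for moving the line vanishes on the support, so $\Omega_0$ is singular. In this case the estimator finds the line exactly.

**Proposition 4.2.** *In Example 2.1, under Assumption 2.1, $\Pr(\hat a+\hat b\,\mathbb R=a_0+b_0\mathbb R)\to1$.*

**Remark 4.2.** In the example of Arjovsky et al. [2017], $Y_\theta=(\theta,H)$ with $H\sim U[0,1]$. Here $A=2/\pi$, in agreement with the closed form of Fan and Park [2021]. By (A.2), the unweighted criterion is strictly increasing in $|\theta-\theta_0|$ for every sample. Its exact minimizer is therefore $\theta_0$, with no sampling variation.

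## 5 Models Below the Threshold

**Condition 5.1.** *$M$ is bounded, and $|V_\psi-V'_\psi|\le C|X|$ for all $\psi\in N$. For some $\alpha\in(0,1)$ and $c,C>0$,*
$$cr^\alpha\le\Pr(|Y-y|\le r)\le Cr^\alpha$$
*for all $r\le1$ and all $y$ in the support of $Y$.*

**Theorem 5.1.** *Under Assumptions 2.1 to 2.4 and Condition 5.1, there are $c,C>0$ such that*
$$c|\Delta_T|-o_p(1)\le\sqrt T\,|\hat\psi_T-\psi_0|^\alpha\le C|\Delta_T|+o_p(1).$$
*If $\Omega_0\neq0$, the exact rate is therefore $T^{1/(2\alpha)}$, and there are no deterministic $p\times p$ matrices $A_T$ and vectors $b_T$ such that $A_T\hat\psi_T+b_T\xrightarrow{d}N(0,I_p)$.*

**Example 2.3 (Cont'd).** Let $d=1$ and $\gamma(H)=\sum_{j\ge0}\rho^j\epsilon_j$, with independent fair signs $\epsilon_j$ and $0<\rho<1/2$. Such Cantor laws arise as steady states of growth models with binary shocks (Mitra et al. [2003]). Condition 5.1 holds with $\alpha=\log2/\log(1/\rho)$, and $\Omega_0=1/12$ for a random sample. The estimator is not asymptotically normal, and for $\rho<1/4$ its rate exceeds $T$.

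The next result rules out even a very slowly growing factor in Assumption 3.1 (i).

**Theorem 5.2.** *Let $\ell(r)\to\infty$ as $r\to0$. There is a scalar location model with $w\equiv1$, constant $M$ and i.i.d. data that satisfies Assumptions 2.1 to 2.4 and 3.1 (ii), and in which*
$$\Pr(|X_\psi|\le r)\le r\,\ell(r)\qquad\text{for all $\psi$ and all small }r,$$
*but no deterministic affine normalization of $\hat\psi_T$ converges in law to $N(0,1)$.*

## 6 Concluding Remarks

Under the conditions above, asymptotic normality of the MSCD estimator survives stochastic singularity down to dimension one and fails below it. At dimension one, infinite curvature improves the rate by a logarithm and changes how standard errors must be computed.

We make no optimality claim, since model-specific methods can often recover a singular support from finitely many observations. Our results concern a fixed model and the exact criterion. Simulated criteria, finitely many directions, and uniformity as a measurement error shrinks to zero remain to be studied.

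## A Preliminary Lemmas

Constants $c,C$ may change from line to line, and $\mathsf M$ stands for any expression of the form $C(MM')^q$. By Assumptions 2.2 and 2.3, $|\lambda_\psi(u)|\le CM$, and $\lambda_\psi(u)$ is Lipschitz in $u$ and in $\psi\in N$ with constant $CM^2$.

For continuous, compactly supported $\chi$ on $\mathbb R\times\mathbb S$, let
$$J_\xi(\chi)=\mathbb E\int\chi(u^\top Y,u)\,u^\top V\xi\,d\varsigma(u).$$
Assumption 2.4 (ii) implies that
$$J_\xi\not\equiv0\quad\text{for every }\xi\ne0.\tag{A.1}$$
Indeed, if $J_\xi\equiv0$, dominated convergence lets us take $\chi(s,u)=e^{its}b(u)$ with $b$ continuous. Continuity in $u$ then gives $\mathbb E[u^\top V\xi\,e^{itu^\top Y}]=0$ for all $t$ and $u$.

**Lemma A.1.** *Under Assumptions 2.2, 2.3 and 2.4 (ii), $\mathcal M(\psi)\ge c|\psi-\psi_0|^2$ near $\psi_0$.*

*Proof.* Otherwise there are $r_k\to0$ and unit vectors $\xi_k\to\xi$ such that $\psi_k=\psi_0+r_k\xi_k$ satisfies $\|G-G_{\psi_k}\|_w=o(r_k)$. For $\chi$ as above,
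$$\frac1{r_k}\iint\chi\,(G-G_{\psi_k})\,ds\,d\varsigma=\frac1{r_k}\,\mathbb E\int\!\!\int_{u^\top Y}^{u^\top Y_{\psi_k}}\chi(s,u)\,ds\,d\varsigma\to J_\xi(\chi).$$
The left side tends to zero because $w$ is bounded below on compact sets. This contradicts (A.1). □

Define the population score $S(\psi)=\mathbb Eg_\psi(Y')-\mathbb Eg_\psi(Y'_\psi)$.

**Lemma A.2.** *Suppose Assumptions 2.1 to 2.4 hold and $Y_\psi$ has no atoms for $\psi\in N$. Then $\mathcal M_T$ and $\mathcal M$ are differentiable inside $N$, with $\nabla\mathcal M=2S$. For every $\tau_T\to0$,*
$$\sup_{|\psi-\psi_0|\le\tau_T}\Big|\tfrac12\sqrt T\,\nabla(\mathcal M_T-\mathcal M)(\psi)+\Delta_T\Big|=o_p(1).$$
*Moreover $\Delta_T\xrightarrow{d}N(0,\Omega_0)$, $\hat\psi_T-\psi_0=O_p(T^{-1/2})$, and $\sqrt T\,S(\hat\psi_T)=\Delta_T+o_p(1)$.*

*Proof.* **Step 1: the gradient.** Let $W$ be a primitive of $w$, so that $|W(x)-W(y)|=\int\{I(x\le s)-I(y\le s)\}^2w(s)\,ds$. Put $\varrho(y,z)=\int|W(u^\top y)-W(u^\top z)|\,d\varsigma$. Expanding the square gives
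$$\mathcal M_T(\psi)=\frac1T\sum_t\mathbb E\varrho(Y_\psi,Z_t)-\frac12\mathbb E\varrho(Y_\psi,Y'_\psi)+\text{a term free of }\psi.\tag{A.2}$$
The same formula holds for $\mathcal M$ with $Y'$ in place of $Z_t$. For $w\equiv1$, $\varrho(y,z)$ is a multiple of $|y-z|$.

Since there are no atoms, ties between the projections in (A.2) occur only for a null set of $(H,H',u)$. The integrands are $\mathsf M$-Lipschitz in $\psi$, so we may differentiate under the integrals:
$$\tfrac12\nabla\mathcal M_T(\psi)=\frac1T\sum_tg_\psi(Z_t)-\mathbb Eg_\psi(Y'_\psi),\qquad\tfrac12\nabla\mathcal M=S.$$
With $\mathbb G_T=\sqrt T(G_T-G)$, it follows that
$$\tfrac12\sqrt T\,\nabla(\mathcal M_T-\mathcal M)(\psi)=\mathbb E\int\lambda_\psi(u)\,\mathbb G_T(u^\top Y_\psi;u)\,d\varsigma.\tag{A.3}$$
At $\psi_0$ this equals $-\Delta_T$.

**Step 2: equicontinuity.** Corollary 2.1 of Arcones and Yu [1994] states that, under Assumption 2.1, the empirical process of a measurable, uniformly bounded VC subgraph class converges weakly to a Gaussian process with bounded paths that are uniformly continuous in the $L_2$ distance. We apply it to half-spaces. It gives $\|\mathbb G_T\|_\infty=O_p(1)$. It also shows that the modulus of continuity $\operatorname{osc}_T(\delta)$ of $\mathbb G_T$ tends to zero in probability as $T\to\infty$ and then $\delta\to0$.

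For $|\psi-\psi_0|\le\tau_T$, the half-spaces in (A.3) at $\psi$ and at $\psi_0$ have squared $L_2$ distance at most
$$\pi_T=G(u^\top Y+M\tau_T;u)-G(u^\top Y-M\tau_T;u).$$
This tends to zero for almost every $(H,u)$. Hence the supremum in the lemma is at most
$$C\operatorname{osc}_T(\delta)+C\|\mathbb G_T\|_\infty\Big(\tau_T+\mathbb E\int M\,I(\pi_T\ge\delta^2)\,d\varsigma\Big).$$
Let $T\to\infty$ and then $\delta\to0$.

The limit of $\Delta_T$ follows from the central limit theorem for bounded stationary sequences with summable strong mixing coefficients (Ibragimov and Linnik [1971], Theorem 18.5.4).

**Step 3: the preliminary rate.** For $\vartheta\in(1/\nu,1)$ and $\beta_0=1$,
$$\operatorname{Var}\mathbb G_T(s;u)\le2\sum_{k\ge0}\min\{\beta_k,\Pr(M\ge|s|)\}\le C\Pr(M\ge|s|)^{1-\vartheta}.$$
The bound is integrable in $s$. By the triangle inequality, $\mathcal M(\hat\psi_T)^{1/2}\le2\|G_T-G\|_w=O_p(T^{-1/2})$. Assumption 2.4 (i) and Lemma A.1 now give the rate. The first-order condition $\nabla\mathcal M_T(\hat\psi_T)=0$ holds with probability tending to one, and yields the last claim. □

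**Lemma A.3.** *Let $k(t,u)$ be bounded by $\Lambda$ and vanish for $|t|>R$, where $R\ge1$. Put $\bar k(x)=\int k(u^\top x,u)\,d\varsigma(u)$.*

*(i) $|\bar k(x)|\le C\Lambda R/(1+|x|)$.*

*Suppose also that $k(t,\cdot)$ is $\Lambda$-Lipschitz for each $t$.*

*(ii) If $d\ge2$ and $x\ne0$, then*
$$\Big|\bar k(x)-\frac{c_d}{|x|}\iint k(t,u)\,dt\,d\varsigma_x(u)\Big|\le \frac{C\Lambda R^2}{|x|^2}.$$

*(iii) If $\int k(t,u)\,dt=0$ for all $u$, then $|\bar k(x)|\le C\Lambda R^2/(1+|x|)^2$.*

*Proof.* For $|x|\le2R$ all claims follow from $|k|\le\Lambda$. Let $|x|>2R$. If $d=1$, then $\bar k(x)=0$.

If $d\ge2$, write $u=\tau x/|x|+\sqrt{1-\tau^2}\,\tilde u$. Here $\tilde u\sim\varsigma_x$ is independent of $\tau$, which has density $c_d(1-\tau^2)^{(d-3)/2}$. Only $|\tau|\le R/|x|\le1/2$ contributes, which gives (i). Replacing the density by $c_d$, and $k(\tau|x|,u)$ by $k(\tau|x|,\tilde u)$, changes the integrand by at most $C\Lambda|\tau|$. This gives (ii), and (iii) follows. □

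## B Proofs in Section 3

Assumptions 2.2 to 2.4 and 3.1 are in force. Assumption 3.1 (i) excludes atoms. We write $B(r)=B(r,\psi_0)$.

### B.1 Close Pairs and the Smoothed Hessian

**Lemma B.1.** *Let $U=|Y_\psi-Y'_{\tilde\psi}|$. As $r\to0$, uniformly in $\psi,\tilde\psi\in N$,*
$$\mathbb E\frac{\mathsf M}{U+r}=O\Big(\log\frac1r\Big),\qquad\mathbb E\frac{\mathsf M\,r}{(U+r)^2}=O(1),\qquad\mathbb E\frac{\mathsf M\,r\,|V-V'|}{(|X|+r)^2}=o(1).$$

*Proof.* Tile $\mathbb R^d$ by cubes $E_j$ of diameter $r$, and put $\mu_\psi(E)=\mathbb E[M^qI(Y_\psi\in E)]$. Assumption 3.1 (i) gives $\sum_j\mu_\psi(E_j)^2\le C_qr$. Each cube is within distance $r$ of boundedly many others. The Cauchy–Schwarz inequality therefore gives $\mathbb E[\mathsf M\,I(U\le r)]\le Cr$ for all $r$. Summing over dyadic ranges of $U$, and using the moments of $M$ on $\{U>1\}$, proves the first two bounds.

In the third expectation, the same summation shows that $\{|X|>Rr\}$ contributes $O(1/R)$. The event $\{|V-V'|\le\epsilon\}$ contributes $O(\epsilon)$. The rest is at most
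$$r^{-1}\,\mathbb E[\mathsf M\,I(|X|\le Rr)]^{1/2}\Pr(|X|\le Rr,\ |V-V'|>\epsilon)^{1/2}=o(1).$$
Let $R\to\infty$ and $\epsilon\to0$. □

Let $\phi=\kappa*\kappa$ and $\phi_r(t)=\phi(t/r)/r$. Define
$$K_{r,\psi}(x)=\int\lambda_\psi(u)u^\top\phi_r(u^\top x)\,d\varsigma,\qquad\bar B(r;\psi,\tilde\psi)=\mathbb E\big[K_{r,\psi}(Y_\psi-Y'_{\tilde\psi})V'_{\tilde\psi}\big],$$
and write $K_r=K_{r,\psi_0}$. The derivative of $\phi$ integrates to zero, so Lemma A.3 gives
$$|K_{r,\psi}(x)|\le\frac{CM}{|x|+r},\qquad|\partial_xK_r(x)|\le\frac{CM^2}{(|x|+r)^2},\qquad|K_{r,\psi}(x)-K_r(x)|\le\frac{CM^2|\psi-\psi_0|}{|x|+r}.\tag{B.1}$$

Write $D_rD_r^\top$ as an expectation over $(H,H')$. On the support of the integrand, $|w(s)-w(u^\top Y_\psi)|\le Cr$. Also $\int\kappa_r(s-y)\kappa_r(s-\tilde y)\,ds=\phi_r(y-\tilde y)$. Lemmas A.3 (i) and B.1 then give, uniformly on $N$,
$$B(r,\psi)=\bar B(r;\psi,\psi)+O(r\log(1/r)).\tag{B.2}$$

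**Lemma B.2.** *Fix $\epsilon\in(0,1]$. As $r\to0$, uniformly over bounded $\xi$ and $\zeta$,*
$$\bar B(\epsilon r;\psi_0+r\xi,\psi_0+r\zeta)=\mathbb E\big[K_{\epsilon r}(X+rV(\xi-\zeta))V'\big]+o(1).$$

*Proof.* Put $\psi=\psi_0+r\xi$ and $\tilde\psi=\psi_0+r\zeta$. By (B.1) and Lemma B.1, replacing $K_{\epsilon r,\psi}$ by $K_{\epsilon r}$, and $V'_{\tilde\psi}$ by $V'$, costs $O(r\log(1/r))$.

The points $Y_\psi-Y'_{\tilde\psi}$ and $X+rV(\xi-\zeta)$ differ by at most $\mathsf Mr(|V-V'|+r)$. Both lie within $\mathsf Mr$ of $X$. Every $x$ on the segment between them therefore satisfies $|X|+r\le\mathsf M(|x|+\epsilon r)$, with constants depending on $\epsilon$. By (B.1), the remaining error is at most
$$\mathbb E\frac{\mathsf M\,r\,(|V-V'|+r)}{(|X|+r)^2},$$
which is $o(1)$ by Lemma B.1. □

**Lemma B.3.** *Let $r\to0$ along a sequence, with $\xi_r\to\xi$ and $\xi_r^\top B(r)\xi_r$ bounded. Then there is a function $D_\xi$ with $\|D_\xi\|_w^2\le\liminf\xi_r^\top B(r)\xi_r$ and*
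$$J_\xi(\chi)=-\iint\chi D_\xi\,ds\,d\varsigma$$
*for all continuous, compactly supported $\chi$. Moreover, the smallest eigenvalue of $B(r)$ is bounded away from zero as $r\to0$.*

*Proof.* With $D_r$ evaluated at $\psi_0$, we have $\xi_r^\top B(r)\xi_r=\|D_r^\top\xi_r\|_w^2$. Let $D_\xi$ be a weak limit of $D_r^\top\xi_r$ along a subsequence that attains the lower limit. Since $\kappa_r$ is an approximate identity, $\iint\chi D_r^\top\xi_r\,ds\,d\varsigma\to-J_\xi(\chi)$. This proves the first claim. If the second failed, we would obtain a unit vector $\xi$ with $D_\xi=0$, contrary to (A.1). □

### B.2 Linearization of the Population Score

**Lemma B.4.** *For every $\bar C<\infty$, as $r\to0$,*
$$\sup\Big\{\big|r^{-1}S(\psi_0+r\xi)-B(r)\xi\big|:\ |\xi|\le\bar C,\ |S(\psi_0+r\xi)|\le\bar Cr\Big\}\to0.$$

*Proof.* It suffices to consider a sequence $r\to0$ and vectors $\xi_r\to\xi$ that satisfy both constraints. Put $\psi_r=\psi_0+r\xi_r$, and fix $\epsilon\in(0,1]$.

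**Step 1: the form of the remainder.** By definition,
$$S(\psi)=\mathbb E\int\lambda_\psi(u)\big\{I(u^\top(Y_\psi-Y')\ge0)-I(u^\top(Y_\psi-Y'_\psi)\ge0)\big\}\,d\varsigma.$$
Let $\Phi$ be the distribution function of $\phi$. Define $S^\rho$ by replacing each $I(t\ge0)$ with $\Phi(t/\rho)$. The function $I(t\ge0)-\Phi(t)$ vanishes off $[-1,1]$ and integrates to zero. Lemmas A.3 (iii) and B.1 therefore give $|S-S^\rho|\le C\rho$ on $N$.

By the fundamental theorem of calculus and Lemma B.2,
$$\frac{S^{\epsilon r}(\psi_r)}r=\int_0^1\bar B(\epsilon r;\psi_r,\psi_0+\tau r\xi_r)\,d\tau\;\xi_r=\int_0^1\mathbb E[K_{\epsilon r}(X+\tau rV\xi_r)V']\,d\tau\;\xi_r+o(1).$$
Define
$$k_r(t,u)=\lambda(u)\Big\{\int_0^1\phi_\epsilon(t+\tau u^\top V\xi_r)\,d\tau-\phi(t)\Big\},\qquad R_r=\frac1r\,\mathbb E\int k_r\Big(\frac{u^\top X}r,u\Big)u^\top V'\,d\varsigma .$$
Together with (B.2), the preceding bounds give
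$$|r^{-1}S(\psi_r)-B(r)\xi_r-R_r\xi_r|\le C\epsilon+o(1),\tag{B.3}$$
where $C$ does not depend on $\epsilon$. Constants in Steps 2 and 3 may depend on $\epsilon$.

**Step 2: the limiting direction has finite curvature.** We have $\int k_r(t,u)\,dt=0$. Lemma A.3 (iii) applies to $k_r(t,u)u^\top V'$ with $\Lambda,R\le\mathsf M$. By Lemma B.1, $R_r=O(1)$. Since $I(M>m)\le M/m$, the event $\{M>m\}$ contributes $O(1/m)$ to $R_r$, uniformly in $r$.

By hypothesis $r^{-1}S(\psi_r)$ is bounded, so (B.3) shows that $B(r)\xi_r$ is bounded. Lemma B.3 then provides $D_\xi$.

**Step 3: the remainder vanishes in that direction.** Fix $m\ge1$ and let
$$F_r(s,u)=\frac1r\,\mathbb E\Big[I(M\le m)\,k_r\Big(\frac{u^\top Y-s}r,u\Big)\Big].$$
This function is continuous and, for small $r$, is supported in $E=[-2m,2m]\times\mathbb S$. The contribution of $\{M\le m\}$ to $R_r\xi$ is
$$J_\xi(F_r)=-\iint F_rD_\xi\,ds\,d\varsigma.$$
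Since $D_\xi\in L_2(E)$, it is enough to show that $F_r\to0$ weakly in $L_2(E)$.

Let $k_r^*(t,u)=\int k_r(t+v,u)^\top k_r'(v,u)\,dv$, where $k_r'$ is built from $H'$. On $\{M,M'\le m\}$, this function satisfies the hypotheses of Lemma A.3 (iii) with bounded $\Lambda$ and $R$. Thus
$$\iint|F_r|^2\,ds\,d\varsigma=\frac1r\,\mathbb E\Big[I(M,M'\le m)\int k_r^*\Big(\frac{u^\top X}r,u\Big)d\varsigma\Big]\le C\,\mathbb E\frac r{(|X|+r)^2}=O(1).$$
For Lipschitz $\chi$, the zero integral of $k_r$ gives
$$\iint F_r\chi\,ds\,d\varsigma=\mathbb E\Big[I(M\le m)\iint k_r(v,u)\{\chi(u^\top Y-rv,u)-\chi(u^\top Y,u)\}\,dv\,d\varsigma\Big]=O(r).$$
Lipschitz functions are dense in $L_2(E)$, so weak convergence follows.

Letting $m\to\infty$ gives $R_r\xi\to0$, and hence $R_r\xi_r\to0$. Finally let $\epsilon\to0$ in (B.3). □

### B.3 Proofs of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1.* The lower bound in (i) is Lemma B.3. The upper bound follows from (B.1), (B.2) and Lemma B.1.

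Take $r=T^{-1/2}$ and $\hat\xi=\sqrt T(\hat\psi_T-\psi_0)$. By Lemma A.2, both $\hat\xi$ and $r^{-1}S(\hat\psi_T)$ are $O_p(1)$. Lemma B.4 gives
$$B_T\hat\xi=\sqrt T\,S(\hat\psi_T)+o_p(1)=\Delta_T+o_p(1),$$
which is (ii). Part (iii) follows from (B.2) and Lemma B.2 with $\epsilon=1$ and $\xi=\zeta=\hat\xi$. □

*Proof of Corollary 3.1.* Parts (i) and (iii) of the theorem give $\hat B_T^{-1}e=(I_p+o_p(1))B_T^{-1}e$. With $e_T=B_T^{-1}e/|B_T^{-1}e|$, the $t$-ratio equals
$$\frac{e_T^\top\Delta_T}{(e_T^\top\Omega_0e_T)^{1/2}}+o_p(1).$$
This converges to $N(0,1)$ along every subsequence on which $e_T$ converges, and hence along the whole sequence. The Wald limit follows from $\hat B_T\hat\xi=\Delta_T+o_p(1)$.

Finally, $g_\psi(Y'_\psi)\to g(Y')$ boundedly and almost surely as $\psi\to\psi_0$, because projection ties are null. So $\operatorname{Var}(g_\psi(Y_\psi))$ is continuous at $\psi_0$. □

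## C Proofs in Section 4

### C.1 Proofs of Lemma 4.1 and Theorem 4.1

*Proof of Lemma 4.1.* **Step 1: Assumption 3.1.** Let $c$ be as in Condition 4.1 (c). For $r<c$, $|X_\psi|\le r$ implies $|H-H'|\le r/c$. Condition 4.1 (b) then gives Assumption 3.1 (i). For $r\ge c$, that bound follows from the moments of $M$. On $\{|X|\le r\}$ with $r<c$ we have $|V-V'|\le CMr$. Markov's inequality shows that the probability in Assumption 3.1 (ii) is $O(r^2)$.

**Step 2: comparison with the tangent line.** Write $K_r^h$ for $K_r$ at $H=h$, and put
$$K_0^h(x)=\frac{c_d}{|x|}\int\lambda(u)u^\top d\varsigma_x(u).$$
Both functions are even in $x$. Lemma A.3 (ii) gives
$$|K_r^h(x)-K_0^h(x)|\le CM(h)^2r/|x|^2.\tag{C.1}$$
We compare
$$\bar B(r;\psi_0,\psi_0)=\iint f(h)\,K_r^h(\gamma(h+t)-\gamma(h))\,V(h+t)f(h+t)\,dt\,dh$$
with
$$B^\circ(r)=\iint_{|t|\le1}f(h)^2\,K_r^h(t\dot\gamma(h))\,V(h)\,dt\,dh.$$

For $|t|\le1$, the two arguments of $K_r^h$ have norm at least $c|t|$ and differ by at most $M(h)t^2$. The two values of $K_r^h$ therefore differ by at most $CM(h)^3$. To see this, use the second bound in (B.1) when $M(h)|t|\le c/2$, and the first bound otherwise.

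It follows that, for some $q$ and uniformly in $r$, the difference of the integrands is bounded by
$$Cf(h)M(h)^q\Big\{I(|t|\le1)\Big(1+\frac{|f(h+t)-f(h)|}{|t|}\Big)+I(|t|>1)f(h+t)M(h+t)\Big\}.$$
This is integrable, because $fM^q$ is bounded and integrable and $\int|f(h+t)-f(h)|\,dh\le C|t|$. By (C.1) and dominated convergence, $\bar B(r;\psi_0,\psi_0)-B^\circ(r)$ has a finite limit.

**Step 3: the logarithm.** A change of variables and the homogeneity of $K_0^h$ give
$$\int_{|t|\le1}K_r^h(t\dot\gamma)\,dt=2K_0^h(\dot\gamma)\log\frac1r+\int_{|t|\le1}K_1^h(t\dot\gamma)\,dt+\int_{1\le|t|\le1/r}(K_1^h-K_0^h)(t\dot\gamma)\,dt.$$
By (C.1), the last term converges and is bounded by $CM(h)^2$. Since $A=2\int f^2K_0^h(\dot\gamma)V\,dh$, the expansion now follows from (B.2).

Because $w>0$, we have $\xi^\top A\xi=0$ exactly when $\xi$ is tangential. This gives the form of $A$. For tangential $\xi\neq0$, Lemma B.3 gives $\xi^\top Q\xi=\lim\xi^\top B(r)\xi>0$. □

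*Proof of Theorem 4.1.* By Lemma 4.1, $B_T\operatorname{diag}(I/\log T,\,I)\to\Gamma$, and $\Gamma$ is invertible. Apply Theorem 3.1 (ii). □

### C.2 The Examples

*Verification of Assumption 2.4.* In Examples 2.1 and 2.2 there is an affine function $l$ with $l(Y)=H$. Suppose part (ii) fails for $\xi$. Differentiating at $\omega=0$ gives $\mathbb E[\nabla\varphi(Y)^\top V\xi]=0$ for every polynomial $\varphi$.

Taking $\varphi=P(l(y))$ for arbitrary polynomials $P$ gives $\nabla l^\top V\xi=0$, since $V\xi$ is a polynomial in $H$. Taking next $\varphi=P(l(y))y_j$ gives $V\xi=0$, so $\xi=0$. Part (i) then holds on a small ball by Lemma A.1.

In Example 2.3, part (ii) holds because a characteristic function is nonzero near the origin. Part (i) follows from Lemma A.1, since $\mathcal M$ is convex by (A.2).

*Proof of Proposition 4.1.* We have
$$\gamma(h)-\gamma(t)=(h-t)\{m_1+m_2(h+t)\}.$$
The second factor is bounded away from zero, uniformly for $\psi$ near $\psi_0$. So Condition 4.1 holds with $M=C(1+h^2)$.

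Suppose that $V(h)\xi=\mu(h)(m_1+2m_2h)$ for a scalar function $\mu$. Comparing coordinates in the basis $(m_1,m_2)$ shows that $\mu$ is a polynomial of degree at most one. Every such $\mu$ occurs, which identifies the tangential space.

Now suppose $\xi^\top\Omega_0\xi=0$. Write $V(h)\xi=p_0+p_1h+p_2(h^2-1)$ and $n(x)=(m_1+m_2x)/|m_1+m_2x|$. Then the continuous function
$$\pi\,\xi^\top g(\gamma(t))=\mathbb E[\operatorname{sgn}(H-t)\,(V\xi)^\top n(H+t)]$$
is constant. Put $q=p_0^\top n+p_1^\top\dot n+p_2^\top\ddot n$. By Gaussian integration by parts, the display equals $-\mathbb Eq(H+t)+o(t^{-k})$ as $t\to\infty$, for every $k$.

The function $q$ is bounded and real analytic, and it has a convergent expansion in $1/x$ for large $x$. If it were not constant, we would have $q(x)-q(\infty)\sim cx^{-k}$ for some $c\ne0$ and $k\ge1$. The same would then hold for $\mathbb Eq(H+t)$, a contradiction. So $q$ is constant. Since $q(x)|m_1+m_2x|^5$ is a polynomial and $|m_1+m_2x|^5$ is not, $q\equiv0$.

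After an orthogonal map of $\mathbb R^2$ and an affine change of $x$, we have $n=(1,x)/\sqrt P$ with $P=1+x^2$. Multiplied by $P^{5/2}$, the six components of $n,\dot n,\ddot n$ are
$$P^2,\quad xP^2,\quad-xP,\quad P,\quad2x^2-1,\quad-3x.$$
These are linearly independent. Hence $p_0=p_1=p_2=0$, and $\xi=0$. □

*Proof of Proposition 4.2.* After a rigid motion and a rescaling, $a_0=0$ and $Z_t=(H_t,0,\dots,0)$ with $H_t\sim N(0,1)$. Write $a=(a_1,a_\perp)$, $b=(b_1,b_\perp)$ and $\epsilon^2=|a_\perp|^2+|b_\perp|^2$. Let $\psi^\circ$ be $\psi$ with $a_\perp$ and $b_\perp$ set to zero.

Near $\psi_0$, the second term of (A.2) differs between $\psi$ and $\psi^\circ$ by $C(|b|-b_1)\le C\epsilon^2$. For the first term,
$$|Y_\psi-Z_t|-|Y_{\psi^\circ}-Z_t|\ge\frac{|a_\perp+b_\perp H|^2}{2|a_1+b_1H-H_t|+|a_\perp+b_\perp H|}\ge0.$$
Suppose $a_\perp^\top b_\perp\ge0$. Then $\epsilon\le|a_\perp+b_\perp H|\le5\epsilon$ for $H\in[1,4]$. If $H_t\in[2,3]$ and $\psi$ is near $\psi_0$, the expectation of the fraction is therefore at least $c\epsilon^2\log(1/\epsilon)$. If $a_\perp^\top b_\perp<0$, the same holds with the reflected intervals.

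With probability tending to one, each of $[2,3]$ and $[-3,-2]$ contains at least a fixed positive fraction of the $H_t$. On that event,
$$\mathcal M_T(\psi)-\mathcal M_T(\psi^\circ)\ge c\epsilon^2\log(1/\epsilon)-C\epsilon^2>0$$
for all $\psi$ with $\epsilon>0$ in a fixed neighborhood of $\psi_0$. Consistency, from Lemma A.2, completes the proof. □

## D Proofs in Section 5

Write $\theta=\psi-\psi_0$ and $\hat\theta=\hat\psi_T-\psi_0$.

### D.1 Proof of Theorem 5.1

Condition 5.1 gives $|X_\psi-X|\le C|\theta||X|$. Shrink $N$ so that this is at most $|X|/2$. Then $Y_\psi$ has no atoms, and Lemma A.2 applies.

**Step 1: an upper bound for the score.** The two indicators in $S(\psi)$ differ only if $|u^\top X_\psi|\le C|\theta|$. By Lemma A.3 (i) and a dyadic summation,
$$|S(\psi)|\le C\,\mathbb E\frac{|\theta|}{|X|+|\theta|}\le C|\theta|^\alpha.$$
Since $\sqrt T\,S(\hat\psi_T)=\Delta_T+o_p(1)$, this proves the lower bound on $\sqrt T|\hat\theta|^\alpha$.

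**Step 2: a lower bound for the criterion.** Put
$$x=\frac{X+X_\psi}2,\qquad\delta=\frac{X_\psi-X}2,\qquad v=\frac{(Y_\psi-Y)+(Y'_\psi-Y')}2.$$
Then $Y_\psi-Y'=x+v$ and $Y-Y'_\psi=x-v$. The weight is bounded below on the range of the projections, so $\mathcal M$ dominates a multiple of the energy distance:
$$\mathcal M(\psi)\ge c\,\mathbb E\big[|x+v|+|x-v|-|x+\delta|-|x-\delta|\big].$$
We have $|x+v|+|x-v|\ge2\max(|x|,|v|)$. Also
$$|x+\delta|+|x-\delta|\le2|x|+|\delta|^2/|x|\le2|x|+C|\theta|^2.$$
Hence $\mathcal M(\psi)\ge c\,\mathbb E(|v|-|x|)_+-C|\theta|^2$.

By Assumption 2.4 (ii), $\mathbb E[V^\top V]$ is positive definite. As $V$ is bounded, there is $c_1>0$ with $\Pr(|V\theta|\ge c_1|\theta|)\ge c_1$ for all $\theta$. Conditioning on $H$ shows that the event
$$\{|V\theta|\ge c_1|\theta|,\ |X|\le c_1|\theta|/4\}$$
has probability at least $c|\theta|^\alpha$. On this event $v=V\theta+O(|\theta|^2)$ and $|x|\le5|X|/4$, so $|v|-|x|\ge c_1|\theta|/2$ for small $\theta$. Thus $\mathcal M(\psi)\ge c|\theta|^{1+\alpha}$ near $\psi_0$.

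Now integrate the expansion of Lemma A.2 along the segment from $\psi_0$ to $\hat\psi_T$, and use $\mathcal M_T(\hat\psi_T)\le\mathcal M_T(\psi_0)$. This gives
$$c|\hat\theta|^{1+\alpha}\le2T^{-1/2}|\hat\theta|\,(|\Delta_T|+o_p(1)),$$
which is the upper bound.

**Step 3: non-normality.** The sequence $U_T=T^{1/(2\alpha)}\hat\theta$ is tight. Any subsequential limit $(U,\Delta)$ of $(U_T,\Delta_T)$ satisfies $|U|\ge c|\Delta|^{1/\alpha}$. If $\Omega_0\ne0$, then $\exp(t|U|^2)$ has infinite mean for every $t>0$. So $U$ is not Gaussian, even a degenerate one.

Suppose that $N_T=A_T\hat\psi_T+b_T\xrightarrow{d}N(0,I_p)$. Then $A_T$ is eventually invertible, and $U_T=P_TN_T+q_T$ with deterministic $(P_T,q_T)$. These coefficients are bounded. Otherwise, dividing by their norm and passing to a subsequence would give a nonzero affine map that vanishes almost surely on a standard normal vector. Hence $U_T$ has a Gaussian subsequential limit, a contradiction. □

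### D.2 Proof of Theorem 5.2

**Step 1: the model.** Choose positive integers with $j_{k+1}\ge j_k+3$ such that $\ell(r)\ge6\cdot4^k$ for $r\le2^{-j_k}$. Let $\mathcal J=\bigcup_{k\ge1}\{j_k+1,j_k+2\}$ and
$$Y_\psi=\psi+\sum_{j\ge1,\ j\notin\mathcal J}2^{-j}\epsilon_j,$$
where the $\epsilon_j$ are independent and uniform on $\{0,1\}$. This is an atomless case of Example 2.3, and Assumption 3.1 (ii) holds because $V\equiv1$.

Let $n(j)$ be the number of positive integers up to $j$ that lie outside $\mathcal J$. Each dyadic interval of length $2^{-j}$ has mass $0$ or $2^{-n(j)}$ under the law of $Y-\psi_0$. So $P(r)=\Pr(|X|\le r)$ satisfies
$$2^{-n(j)}\le P(2^{-j})\le3\cdot2^{-n(j)}.$$
If $2^{-j-1}<r\le2^{-j}$ and $j_k<j\le j_{k+1}$, then $n(j)\ge j-2k$. Hence $P(r)\le6\cdot4^kr\le r\,\ell(r)$, as required.

For $r_k=2^{-j_k-2}$, the equality $n(j_k+2)=n(j_k)$ gives
$$P(4r_k)\le3P(r_k).\tag{D.1}$$

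**Step 2: failure of normality.** In this model $g(z)=1/2-\Pr(Y\le z)$, so $\Omega_0=1/12$. The population score is the nondecreasing function
$$\sigma(\theta):=S(\psi_0+\theta)=\tfrac12\operatorname{sgn}(\theta)P(|\theta|).$$
By Lemma A.2, $\sqrt{12T}\,\sigma(\hat\theta)\xrightarrow{d}N(0,1)$. The event $\{\hat\theta\le x\}$ lies between $\{\sigma(\hat\theta)<\sigma(x)\}$ and $\{\sigma(\hat\theta)\le\sigma(x)\}$. With $\Phi_0$ the standard normal distribution function, it follows that
$$\sup_x\big|\Pr(\hat\theta\le x)-\Phi_0(\sqrt{12T}\,\sigma(x))\big|\to0.$$

Suppose that $(\hat\theta-b_T)/a_T\xrightarrow{d}N(0,1)$, where we may take $a_T>0$. Then
$$\Phi_0\big((x-b_T)/a_T\big)-\Phi_0\big(\sqrt{12T}\,\sigma(x)\big)\to0$$
uniformly in $x$. Taking $x=0$ gives $b_T/a_T\to0$.

Choose $T_k\to\infty$ with $\sqrt{12T_k}\,\sigma(r_k)\to1$. Taking $x=r_k$ gives $r_k/a_{T_k}\to1$. Taking $x=4r_k$ then gives $\sqrt{12T_k}\,\sigma(4r_k)\to4$. This contradicts (D.1). □
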